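# Undecidable Stability of First Fit and Best Fit on Batched and Periodic Inputs

Claude

*Autonomous unpublished manuscript*

We show that the first fit and best fit heuristics for one-dimensional bin packing can simulate counter machines. Suppose that packing starts with no bins and that items arrive in independent batches. Each batch is one of two fixed, ordered lists, and the second list has probability $p$. Then the set of $p$ for which the expected waste stays bounded can be any effectively open subset of $(0,1)$, although each batch by itself packs without waste. In particular, there is one fixed pair of batches for which, given a rational $p$, stability is undecidable and the asymptotic expected performance ratio cannot be computed to within $0.04$. Stability is also undecidable for periodic inputs with a fixed bin capacity. With waste replaced by the excess over the optimum, these results hold when every item is larger than $1/11$ of a bin. In contrast, for integer sizes and fixed capacity, the first fit packing of a finite list can be computed in $\mathcal{NC}$. The case of independent single items remains open.

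## 1. INTRODUCTION

This paper asks whether the long-run behavior of the two best-known on-line bin packing heuristics can be predicted. Both are stated in a sentence, yet their analysis has proceeded one family of inputs at a time. We show that for inputs built from recurring batches no general method of analysis exists.

An instance is a list $I$ of items with integer sizes between $1$ and $C$, to be packed into bins of capacity $C$. The least possible number of bins is $\mathrm{OPT}(I)$, and the unused space in a bin is its *gap*. *First fit* (FF) puts each item into the earliest opened bin in which it fits. *Best fit* (BF) puts it into a bin with the smallest gap in which it fits, and we allow ties to be broken arbitrarily. Both start with no bins and open a new one only when they must. If heuristic $A$ uses $A(I)$ bins, its *excess* is $A(I)-\mathrm{OPT}(I)$.

Both heuristics have asymptotic worst-case ratio $17/10$ (Johnson *et al.*, 1974). For random input the basic question is *stability*, that is, whether the expected loss stays bounded as the input grows. For independent items and the best possible packing rule, this question has a complete answer. The stable arrival rates form the interior of a polyhedral cone (Courcoubetis and Weber, 1986), and membership can be decided by linear programming (Csirik *et al.*, 2006). For FF and BF the known results concern particular distributions. Coffman *et al.* (1993) settled a number of discrete uniform distributions with the aid of a computer. Infinite families were treated by Kenyon, Rabani, and Sinclair (1998), Albers and Mitzenmacher (2000), and Kenyon and Mitzenmacher (2002).

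A reason to doubt that a general criterion exists comes from parallel complexity. Anderson, Mayr, and Warmuth (1989) showed that first fit decreasing evaluates Boolean circuits and is therefore $\mathcal P$-complete. They also showed that it is in $\mathcal{NC}$ when all items exceed a fixed fraction of a bin. We take from them the idea of programming a packing heuristic, and the use of large items to prepare bins with prescribed gaps. Their construction spends new item sizes on every gate. We need a fixed set of sizes to sustain a computation forever, and we need its outcome to show in the number of bins.

The closest undecidability results concern queues. Gamarnik (2002) used counter machines to prove that stability is undecidable for constrained random walks and for a specially designed class of scheduling policies. Gamarnik and Katz (2009) did the same for priority queueing networks with periodic arrivals, finite and infinite buffers, and a given initial state. We follow them in reducing from counter machines. Their reductions design the transition rules or the network, whereas here the rule is prescribed and only the input is at our disposal. We know of no earlier undecidability result for FF or BF.

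Our input model is as follows. Two lists $B_0$ and $B_1$, the *batches*, are fixed. The list $I_n$ is a concatenation of $n$ independent batches, each equal to $B_1$ with probability $p$ and to $B_0$ otherwise. The items of a batch arrive in the order listed. We call $A$ *stable* at $p$ if its expected excess on $I_n$ is bounded in $n$. Its *asymptotic ratio* is $\limsup_n \mathbf E[A(I_n)/\mathrm{OPT}(I_n)]$.

A list is *perfect* if it can be packed into completely full bins, and *coarse* if all its items are larger than $C/11$. For perfect batches the excess is the total gap divided by $C$, so stability has its usual meaning of bounded expected waste. A subset of $(0,1)$ is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational endpoints.

Our main result is that every effectively open set is the stability region of FF and BF for some pair of batches. The batches can be chosen perfect, or they can be chosen coarse. Inside the region the asymptotic ratio is $1$, and outside it is at least $1.09$. It follows that stability is undecidable for one fixed pair of batches. We obtain similar results for periodic lists and for sizes generated by a finite Markov chain. Finally, we show that for each fixed $C$ the FF packing of a finite list can be computed in logarithmic space. A heuristic can thus be efficiently parallelizable on every finite prefix of an input and still be unpredictable in the limit.

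## 2. STABILITY REGIONS FOR FF AND BF

Throughout, $A$ stands for either FF or BF. The same lists serve for both.

THEOREM 1. *Let $U\subseteq(0,1)$ be effectively open. There are a capacity $C$ and perfect batches $B_0,B_1$ such that the following holds for all $p\in(0,1)$.*

(a) *If $p\in U$, then $\sup_n \mathbf E[A(I_n)-\mathrm{OPT}(I_n)]<\infty$, and the asymptotic ratio is $1$.*

(b) *If $p\notin U$, then with probability at least $0.99$ we have $A(I_n)\ge\frac{12}{11}\mathrm{OPT}(I_n)$ for all $n$. Hence the expected excess grows linearly, and the asymptotic ratio is at least $1.09$.*

*The same is true with "coarse" in place of "perfect."*

The proof rests on a simulation of machines of the following kind. A *two-counter machine* $M$ has a finite input alphabet $\Sigma$, states $0,\dots,Q-1$ with $Q\ge2$, and nonnegative integer counters $a,b$. It starts in the configuration $(q,a,b)=(0,0,1)$ and reads one letter per move. The state, the letter, and the outcomes of the tests $a=0$ and $b=0$ determine a new state $q'$ and numbers $\alpha,\beta\in\{0,1,2\}$. The counters become
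$$a'=(a-1)^++\alpha,\qquad b'=(b-1)^++\beta,$$
where $y^+=\max(y,0)$. The machine halts on entering the state $h=Q-1$, and it may do so only from a configuration with $b=0$.

These conventions lose no generality. A move can increment, decrement, or preserve either counter, and the machine can clear $b$ at the start and before halting.

THEOREM 2. *From a two-counter machine $M$ one can compute a capacity $C$, a constant $K$, and nonempty perfect lists $B_\sigma$, $\sigma\in\Sigma$, with the following properties. Let $I=B_{\sigma_1}\cdots B_{\sigma_n}$. Let $n_0$ be the move on which $M$ halts when reading $\sigma_1\cdots\sigma_n$, with $n_0=\infty$ if it does not halt. Then*

(i) $\mathrm{OPT}(I)=\sum_i\mathrm{OPT}(B_{\sigma_i})$;

(ii) $A(I)-\mathrm{OPT}(I)\le K\min(n,n_0)$;

(iii) *if $n_0=\infty$, then $A(I)\ge\frac{12}{11}\mathrm{OPT}(I)$.*

*The same is true with "coarse" in place of "perfect."*

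Sections 3 to 5 prove Theorem 2. We first draw its consequences, using two facts from Minsky (1967, Chapter 14).

First, counter machines can simulate Turing machines. In particular, there is a fixed two-counter machine $M_0$, which ignores its input letters, and a computable map $T\mapsto\nu_T$ such that $M_0$, started with counters $(\nu_T,0)$, halts if and only if the Turing machine $T$ halts on blank tape.

Second, any fixed number of counters $c_1,c_2,\dots$ can be simulated by two counters. One holds $2^{c_1}3^{c_2}\cdots$ and the other is scratch space. The number of moves per simulated move is at most proportional to this product.

*Proof of Theorem 1.* We construct a machine over $\{0,1\}$ that tests whether the bias of its input lies in $U$. The test uses shrinking confidence intervals, a standard device (cf. Cover, 1973). We must take care that its expected running time is finite even on two counters.

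Fix a counter machine that starts with zero counters and enumerates the intervals defining $U$. Whenever it enters a designated state, four of its counters hold the numerators and denominators of the endpoints of an interval. Our machine runs in stages $k=2,3,\dots$. In stage $k$ it does the following.

1. It samples $k^4$ input letters, counts the number $Z$ of ones, and sets $j=\lfloor Z/k^3\rfloor$.
2. It runs the enumerator from the beginning for $k$ moves. It halts if one of the intervals produced contains $J=[(j-1)/k,\,(j+2)/k]$.

All integers needed in stage $k$ are less than $k^5$. Store each as five base-$k$ digits, one digit per counter, and keep $k$ in a further counter. Arithmetic can be done by counting. Stage $k$ then takes $k^{O(1)}$ moves on a fixed number of counters, none of which exceeds $k+1$. After conversion to two counters, it takes at most $2^{\gamma k}$ moves for some constant $\gamma$.

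The two-counter machine ignores the current letter unless it needs a sample. Whether it needs one is determined by the earlier letters, so the samples are independent with bias $p$.

Call stage $k$ *accurate* if $|Z/k^4-p|\le 1/k$. In an accurate stage,
$$p\in J\subseteq[p-3/k,\;p+3/k].$$
By the inequality of Hoeffding (1963), stage $k$, if reached, is inaccurate with probability at most $2e^{-2k^2}$.

Apply Theorem 2 to this machine. If $p\notin U$, the machine cannot halt in an accurate stage. It therefore halts with probability at most $\sum_{k\ge2}2e^{-2k^2}<0.01$. Now (b) follows from (iii), since $\mathrm{OPT}(I_n)\ge n$ and $1+0.99/11=1.09$.

If $p\in U$, there is a $k_0$ such that for all $k\ge k_0$ the enumerator produces, within $k$ moves, an interval containing $[p-3/k,p+3/k]$. For $k\ge k_0$, stage $k+1$ is reached only if stage $k$ is inaccurate. The expected halting time is thus at most
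$$\sum_{k=2}^{k_0}2^{\gamma k}+\sum_{k\ge k_0}2e^{-2k^2}2^{\gamma(k+1)}<\infty .$$
Now (a) follows from (ii) and $\mathrm{OPT}(I_n)\ge n$. ■

COROLLARY 2.1. *There is a fixed pair of perfect batches, and also a fixed pair of coarse batches, for which no algorithm can, given a rational $p$, decide whether $A$ is stable or compute its asymptotic ratio to within $0.04$.*

*Proof.* Let $U$ be the union of the disjoint intervals $\bigl(\frac1{\nu+2},\frac1{\nu+1}\bigr)$ over those $\nu$ for which the $\nu$th Turing machine halts on blank tape. Then $2/(2\nu+3)\in U$ exactly when that machine halts. ■

The ratio is also uncomputable when the law of each size depends only on the preceding size. For this statement we allow rational sizes.

COROLLARY 2.2. *There are a fixed capacity and a fixed finite set of rational sizes with the following property. Suppose the items are generated by an irreducible Markov chain on this set. No algorithm can, given the rational transition probabilities and initial distribution, compute the asymptotic ratio of $A$ to within $0.04$.*

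*Proof.* Take the coarse batches of Corollary 2.1. Reduce their items by pairwise distinct rational amounts in $(0,1/11)$, so that all sizes become distinct.

A collection of items that did not fit into a bin contains at most eleven items whose original sizes total at least $C+1$. It therefore still does not fit, and neither OPT nor the FF packing changes. A bin holds at most ten items, so its gap grows by less than $1$. Hence a BF packing of the new list is a BF packing of the old list under some way of breaking ties.

Each size now determines its batch and its position in the batch. The sizes therefore form an irreducible Markov chain, which we start at the beginning of a random batch. Stopping inside a batch changes $A$ and OPT by $O(1)$. So the asymptotic ratio is still $1$ for $p\in U$ and at least $1.09$ otherwise. ■

Randomness is not needed for undecidability. Write $L^n$ for $n$ consecutive copies of the list $L$.

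THEOREM 3. *There is a fixed capacity $C$ such that from every Turing machine $T$ one can compute a perfect list $L$ with the following property. If $T$ halts on blank tape, then $A(L^n)-\mathrm{OPT}(L^n)$ is bounded in $n$. Otherwise $A(L^n)\ge\frac{12}{11}\mathrm{OPT}(L^n)$ for all $n$. The same is true with "coarse" in place of "perfect."*

*Proof.* Add a new initial state to $M_0$ and use the alphabet $\{\mathrm{load},\mathrm{step}\}$. In the new state, *load* increments $a$, while *step* clears $b$ and passes control to $M_0$. In the states of $M_0$, *load* changes nothing and *step* executes one move. Apply Theorem 2 to this fixed machine and put $L=(B_{\mathrm{load}})^{\nu_T}B_{\mathrm{step}}$. ■

## 3. A SWITCH MADE OF ITEMS

Our building block is a list that is packed in one of two ways, depending on whether its first item finds room in a bin already in use.

An *$(H,x)$-zigzag* is a sequence of integers
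$$u_1\le v_1\ge u_2\le v_2\ge\cdots\ge u_r\le v_r$$
whose *rises* $v_i-u_i$ and *falls* $v_i-u_{i+1}$ satisfy three conditions.

1. We have $u_1=x$ and $v_r=H-x-1$, and all other terms lie in $[x+2,\,H-x-2]$.
2. Every rise is less than $x$.
3. Exactly one fall equals $x+1$, and the others are at most $x$.

Its *switch* is the list of $r$ pairs of items
$$u_1,\;H-v_1,\quad u_2,\;H-v_2,\quad\dots,\quad u_r,\;H-v_r .$$
The first item has size $x$, the last has size $x+1$, and all others have size at least $x+2$.

LEMMA 3.1. *Suppose there are some working bins and a supply of bins with gap $H$. Suppose each item goes into a working bin whenever it fits into one, and otherwise into a supply bin, which then becomes a working bin. A switch with $r$ pairs behaves as follows.*

(a) *If all working gaps are less than $x$, the switch is "off." It uses $r$ supply bins, whose final gaps are the rises, and it touches no other bin.*

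(b) *Suppose the first item goes into a working bin, and afterwards all working gaps are at most $x$. Then the switch is "on." Its other items use $r-1$ supply bins and touch no other bin. The final gaps of these bins are the falls, except that the fall $x+1$ is replaced by $0$.*

(c) *If some fall equals $x$, then there is a packing of the entire switch into $r-1$ bins of gap $H$.*

*Proof.* (a) Suppose inductively that all working gaps are less than $x$ before the $i$th pair. Neither item of the pair fits into those bins. So $u_i$ takes a supply bin, $H-v_i$ joins it, and the gap left is $v_i-u_i<x$.

(b) Let $i<r$, and suppose inductively that all working gaps are at most $x+1$ when $H-v_i$ arrives. This item takes a supply bin and leaves the gap $v_i$. The next item, $u_{i+1}$, fits into this working bin and no other, and leaves the $i$th fall. When the last item, of size $x+1$, arrives, exactly one working gap exceeds $x$, and the item fills it.

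(c) Pack all items but the first as in (b), and put the first into a gap of size $x$. ■

For example, let $H=20$ and $x=4$. The list $4,14,6,11,9,9,6,11,9,8,12,5$ is a switch. When off, it is packed as
$$(4,14),\ (6,11),\ (9,9),\ (6,11),\ (9,8),\ (12,5).$$
If the item $4$ is absorbed elsewhere, the remaining items fill only five bins:
$$(14,6),\ (11,9),\ (9,6,5),\ (11,9),\ (8,12).$$

We now fix the sizes for a machine with $Q$ states. Let
$$m=4Q-1,\qquad d=3m+21,$$
$$\theta=3d+2,\qquad G=10d-1,\qquad X=G+2,\qquad C=33d,$$
$$z_i=\theta+2+i\quad(0\le i\le m),\qquad z=\theta+m+3 .$$
These numbers satisfy
$$C=3G+\theta+1,\qquad G=3z+5,\qquad z<2\theta,\qquad \theta>C/11. \tag{1}$$
We need two kinds of switches.

LEMMA 3.2. *Let $\theta\le x\le z$. Let $Y$ be a finite multiset of integers in $[\theta,x]$, and $Y'$ a finite multiset of integers in $[\theta,x-1]$. There is a $(G,x)$-zigzag whose falls of size at least $\theta$ are exactly $x+1$ and the members of $Y$, and whose rises of size at least $\theta$ are exactly the members of $Y'$.*

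*Proof.* First rise from $x$ to $x+2$. For each $y\in Y$, and then for $y=x+1$, climb to $x+2+y$ by unit rises and return to $x+2$ in one fall. For each $y\in Y'$, rise by $y$ at once and return by unit falls. Finally climb to $G-x-1$ by unit rises.

Insert rises and falls of size $0$ so that the two kinds alternate. Before the final climb, no term exceeds $2x+3$, which is at most $G-x-2$ by (1). ■

Denote the resulting switch by $S(x;Y,Y')$. If gaps smaller than $\theta$ are disregarded, it replaces one gap $x$ by the gaps $Y$ when on, and it creates the gaps $Y'$ when off.

The second kind is a single switch $\Lambda$, the *leak*, with $H=C$ and $x=X$. Its zigzag has eleven rises, each of size $3d$. The fourth fall is $X$, the seventh is $X+1$, and the others are $0$. Its turning points are
$$10d+1,\quad 22d+1,\quad 12d,\quad 21d,\quad 11d-2,\quad 23d-2 .$$
The last of these is $C-X-1$. Since $d\ge5$, all inner terms lie in $[10d+3,\,23d-3]=[X+2,\,C-X-2]$. So this is a $(C,X)$-zigzag.

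When off, $\Lambda$ opens eleven bins, each left with the gap $3d<\theta$. When on, it opens ten bins, of which nine are full and one has gap $X$. Its items have total size $11(C-3d)=10C$.

## 4. COUNTER MACHINES FROM BIG ITEMS

This section proves Theorem 2 for coarse lists. All items in it have size at least $\theta$. According to its gap $g$, we call a bin

- *dead* if $g<\theta$;
- *live* if $\theta\le g<G$;
- a *blank* if $g=G$;
- a *plug* if $g>G$.

One counter will be stored in gaps of size $\theta$ and the other in blanks. The finite control uses sizes between these two. It learns that $a=0$ when small items spill into its own bins, and that $b=0$ when it runs out of blanks. On halting it creates a plug, which keeps the leak switched on from then on.

An FF packing is *ordered* if the live bins precede the blanks, and both kinds precede any plug. We regard every BF packing as ordered. In an ordered packing, an item with size in $[\theta,G]$ goes into a live bin if it fits into one. Otherwise it goes into a blank, provided there is one. FF takes the first blank, so the packing remains ordered. As long as blanks are available, Lemma 3.1 therefore applies with $H=G$, the live and dead bins as working bins, and the blanks as supply. The lemma always applies with $H=C$, all open bins as working bins, and the unopened bins as supply.

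It is convenient to let $M$ continue after halting. On entering $h$ it sets $b=1$. Every later move keeps $q=h$ and $b=1$, and has $\alpha=0$.

Write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a condition. An ordered packing *encodes* $(q,a,b)$ if its bins that are not dead are exactly

- $2a$ bins with gap $\theta$;
- $4q+[b=0]$ bins with gap $\theta+1$;
- $3(b-1)^+$ blanks;
- if $q=h$, one plug, with gap $X$ or $X+\theta-1$.

The empty packing encodes the initial configuration $(0,0,1)$.

For each letter $\sigma$ we define a list $R_\sigma$, called a *round*. The move of $M$ on $\sigma$ is determined by the number
$$k=4q+2[a>0]+[b=0]\in\{0,\dots,m\}.$$
For each such $k$, let $(q',\alpha,\beta)$ be the corresponding move. Let $Y_k$ consist of $2\alpha$ copies of $\theta$ and $4q'$ copies of $\theta+1$, and put
$$j_k=\begin{cases}3\beta,&\text{if } q'\ne h;\\ 1,&\text{if } q\ne h \text{ and } q'=h;\\ 3,&\text{if } q=h.\end{cases}$$
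The round consists of the six steps in Table I. There $s=s_\sigma=N-1$, where $N$ is the total number of pairs in the switches of Steps 4 and 5. Note that $s\ge m-1\ge3$.

TABLE I. The Round $R_\sigma$

| Step | Items, in order | Purpose |
|---|---|---|
| 1 | $s$ items of size $C-G$ | supply blanks |
| 2 | $s$ copies of $\Lambda$ | lose bins until $M$ halts |
| 3 | $m$ items of size $G-z$; then $m-2$ of size $\theta+1$; then two of size $\theta$ | obtain $k$ in unary |
| 4 | $S(z;\{z_i\},\{z_{i-1}\})$ for $i=1,\dots,m$ | convert $k$ into a gap |
| 5 | for $i=m,m-1,\dots,0$: one item of size $z_i$ if $0<i<m$; then $m-i+j_i$ copies of $S(z_i;\{z_i\},\emptyset)$; then $S(z_i;Y_i,\emptyset)$ | make the move |
| 6 | three items of size $G$ | test the new value of $b$ |

LEMMA 4.1. *Suppose the current packing encodes $(q,a,b)$. After $A$ has packed $R_\sigma$, the packing encodes the successor $(q',a',b')$ under $\sigma$. The round opens $12s$ or $12s+1$ bins if $q\ne h$, and $11s$ bins if $q=h$.*

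*Proof.* We follow the six steps.

*Step 1.* No gap exceeds $X+\theta-1=G+\theta+1$, which is less than $C-G$. So $s$ new blanks are opened.

*Step 2.* If $q\ne h$, all gaps are less than $X$. Every copy of $\Lambda$ is off, and $11s$ dead bins are opened.

If $q=h$, the first item of each copy goes into the plug and makes it dead. The copy is on, and it opens nine full bins and a new plug with gap $X$. In all, $10s$ bins are opened, and the final plug follows all blanks. In either case the packing is now ordered.

In Steps 3 to 5 we assume that a blank is available whenever one is needed. We verify this afterwards.

*Step 3.* Since $G-z>z$, the first $m$ items turn $m$ blanks into bins with gap $z$. These bins are later than all other live bins, and they have larger gaps. Both heuristics therefore prefer the other live bins whenever an item fits there.

The items of size $\theta+1$ first fill the gaps $\theta+1$, of which there are $4q+[b=0]\le m-2$. Each remaining item of this size takes a gap $z$, and the bin becomes dead because $z<2\theta$. This leaves $4q+[b=0]+2$ gaps $z$. The two items of size $\theta$ fill two gaps $\theta$ if $a>0$. Otherwise they make two more bins of gap $z$ dead. The live gaps are now $k$ copies of $z$ and $2(a-1)^+$ copies of $\theta$.

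*Step 4.* The first $k$ switches are on. They consume the gaps $z$ and create $z_1,\dots,z_k$. The other switches are off and create $z_k,\dots,z_{m-1}$. So there is one gap $z_i$ for each $0<i<m$, together with one additional gap $z_k$. This description is also correct for $k=0$ and $k=m$.

*Step 5.* By induction, no live gap exceeds $z_i$ when the part with index $i$ begins. If $0<i<m$, the single item fills one gap $z_i$. Then one gap $z_i$ remains if $i=k$, and none remains otherwise.

If $i\ne k$, all switches of this part are off and leave only dead bins. If $i=k$, all $m-k+j_k+1$ switches are on. Each but the last reproduces the gap $z_k$, and the last replaces it by $Y_k$. In both cases all live gaps are now less than $z_i$, which continues the induction. At the end, the live gaps are $2a'$ copies of $\theta$ and $4q'$ copies of $\theta+1$.

*The number of blanks.* A switch uses one blank per pair, less one if it is on. Steps 3 to 5 therefore need
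$$m+N-k-(m-k+j_k+1)=s-j_k$$
blanks. Step 1 supplied $s$, so the assumption was justified, and $3(b-1)^++j_k$ blanks remain.

*Step 6.* Items of size $G$ fit into no live bin. There are four cases.

- If $q'\ne h$ and $b'>0$, there are $3b'$ blanks. Three are filled and $3(b'-1)$ remain.
- If $q'\ne h$ and $b'=0$, there is no blank and no plug. The three items share a new bin and leave the gap $C-3G=\theta+1$.
- If $q\ne h$ and $q'=h$, then $b=0$, so there is exactly one blank. The first item fills it. The other two share a new bin, which becomes a plug with gap $C-2G=X+\theta-1$.
- If $q=h$, then $b=1$, so there are exactly three blanks. They are filled, and the plug is untouched.

In each case the packing is ordered and encodes $(q',a',b')$. Only Steps 1, 2, and 6 open bins, and the counts are as claimed. ■

LEMMA 4.2. *For any letters $\sigma_1,\dots,\sigma_n$,*
$$\mathrm{OPT}(R_{\sigma_1}\cdots R_{\sigma_n})=11\sum_i s_{\sigma_i}.$$

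*Proof.* The items of size $C-G>C/2$ lie in different bins. None of these bins has room for an item of $\Lambda$, since those items have size at least $X>G$. Each copy of $\Lambda$ has total size $10C$. This gives the lower bound.

For the upper bound we pack a single round into $11s$ bins. By Lemma 3.1(c), Step 2 fits into $10s$ bins. It remains to fit Steps 3 to 6 into the $s$ gaps of size $G$ left by Step 1.

Step 3 fits into $m$ of these gaps, each item $G-z$ being paired with one item of size $\theta$ or $\theta+1$. Step 6 needs three. The switches fit into $N$, one pair in each. By Lemma 3.1(c), we save one gap for every copy of a switch $S(z_i;\{z_i\},\emptyset)$. There are at least $m(m+1)/2$ such copies, and this is at least $m+4$ because $m\ge7$. The total is at most $m+3+N-(m+4)=s$. ■

Now take $B_\sigma=R_\sigma$. These lists are coarse by (1), and Lemma 4.2 gives (i). A round that starts in a state other than $h$ opens $12s$ or $12s+1$ bins and adds $11s$ to the optimum. A round that starts in $h$ adds nothing to the excess. This gives (ii) and (iii), and proves Theorem 2 for coarse lists.

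## 5. FILLING IN SMALL ITEMS

Any list can be made perfect by appending enough items of size $1$. We must keep these items out of the bins that hold the configuration. To do so, we slow the machine down until the leak has left enough room in older bins.

Add to the alphabet an idle letter $\iota$. In every state other than $h$ it leaves the configuration unchanged, so $q'=q$, $\alpha=[a>0]$, and $\beta=[b>0]$. Let $P$ be the maximum of $12s_\sigma+1$ over all letters, including $\iota$. No round opens more than $P$ bins.

For $\sigma\in\Sigma$, redefine $B_\sigma$ to consist of $4P$ copies of $R_\iota$, then $R_\sigma$, and then $\ell_\sigma$ items of size $1$. Here $\ell_\sigma$ is the total gap in an optimal packing of these $4P+1$ rounds. The list $B_\sigma$ is perfect, and its optimum is the sum of the optima of its rounds. Since all batches are perfect, (i) holds.

LEMMA 5.1. *When $A$ packs $B_{\sigma_1}B_{\sigma_2}\cdots$, every item of size $1$ goes into a dead bin.*

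*Proof.* Assume this for the first $n-1$ batches. No item of a round fits into a dead bin, so Lemma 4.1 describes all rounds of the first $n$ batches. Consider the moment just before the $\ell=\ell_{\sigma_n}$ unit items of the $n$th batch arrive.

Let $\Delta$ be the number of open bins minus $\sum_{i\le n}\mathrm{OPT}(B_{\sigma_i})$. Because the batches are perfect, the total gap at this moment is
$$C\Delta+\ell. \tag{2}$$
Put $n'=\min(n,n_0)$. Each idle round of the first $n'$ batches starts in a state other than $h$, and so contributes at least $1$ to $\Delta$. No round contributes a negative amount. Hence $\Delta\ge4Pn'$. Moreover, neither counter has yet exceeded $c=n'+1$.

First let $A$ be FF, and number the rounds consecutively. We claim that every bin that is not dead was opened during the last $2c$ rounds.

- *Blanks.* FF uses blanks in the order in which they were opened. Every round opens at least three, and at most $3c$ remain at the end of a round. So a blank that is present at any time during round $\rho$ was opened in round $\rho-c$ or later.
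- *Gaps $\theta$.* These are made from blanks, so a new one lies behind the existing ones. At most $2c$ exist at the end of a round, and every round fills the first two if there are any. So a gap $\theta$ that is present at the end of round $\rho$ was made after round $\rho-c$. Its bin was opened after round $\rho-2c$.
- *Gaps $\theta+1$ and the plug.* Those present at the end of round $\rho$ were made in that round, from a blank or from a new bin.

This proves the claim. Thus the bins from the first one that is not dead onward number at most $2cP\le4Pn'\le\Delta$. Their total gap is at most $C\Delta$. By (2), the bins preceding them, which are all dead, have total gap at least $\ell$. FF puts all $\ell$ unit items there. If every bin is dead, the same conclusion follows directly from (2).

Now let $A$ be BF. By the proof of Lemma 4.1, BF has opened as many bins as FF, and its gaps of size at least $\theta$ are the same. Its dead bins therefore have the same total gap as those of FF, which is at least $\ell$. BF puts a unit item into a smallest positive gap, so all $\ell$ items go into dead bins. ■

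The unit items thus open no bins and do not disturb the simulation. At most $(4P+1)\min(n,n_0)$ rounds start in a state other than $h$, and each adds at most $P$ to the excess. This gives (ii). If $M$ does not halt, every round opens at least $12/11$ times its optimum, which gives (iii). The proof of Theorem 2 is complete.

## 6. PARALLEL FF FOR FIXED CAPACITY

The undecidability results of Section 2 use a fixed capacity. Under that restriction, finite instances are easy even when the list is not sorted.

THEOREM 4. *Fix $C$. For lists of $n$ items with sizes in $\{1,\dots,C\}$, the FF packing and the number of bins used by BF can be computed in space $O(\log n)$, and hence in $\mathcal{NC}^2$.*

*Proof.* For BF it suffices to maintain the number of bins with each gap. For FF the order of the bins matters, and we recompute gaps instead of storing them.

Imagine an infinite row of bins, initially empty. For $1\le t\le C$, the *$t$-process* has an input position and cursors $f_t,\dots,f_C$, all initially on the first bin. It has two operations.

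- A *step*. If some cursor $f_v$ is on a bin with gap less than $v$, the cursor with the largest such $v$ advances by one bin. Otherwise the next item is read. If its size $v$ is at least $t$, it is placed in bin $f_v$; smaller items are ignored.
- A *cut*. The gap of bin $f_t$ is reduced by a given amount, not exceeding that gap.

The choice of the largest $v$ maintains $f_t\le\dots\le f_C$. All bins before $f_v$ have gap less than $v$. So the $1$-process without cuts is FF, and its cursors never exceed $n+1$. We consider only runs obeying this bound.

We show by downward induction on $t$ that the $t$-process has a representation of $O(\log n)$ bits. The representation gives the input position, the cursors, and the gaps under the cursors, and both operations can be performed on it in space $O(\log n)$. For $t=C$ this is immediate, since the bins beyond $f_C$ are empty.

Let $t<C$, and restrict attention to the bins from $f_{t+1}$ onward. What we see is a run of the $(t+1)$-process. A step that advances $f_t$ is invisible, and every other step is a step of that process. Placing an item of size $t$, or making a cut, acts as a cut if $f_t=f_{t+1}$, and is invisible otherwise.

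We store a representation $D$ of this $(t+1)$-process, together with $f_t$ and the gap under it. While $f_t<f_{t+1}$, we also keep a copy $D_0$ of $D$ from the last moment at which $f_t=f_{t+1}$. Since that moment, $D$ has been changed by steps only.

The only information not at hand is the gap of the bin $j$ onto which $f_t$ advances. If $j=f_{t+1}$, it is given by $D$. Otherwise we replay steps on a scratch copy of $D_0$ until its cursor $f_{t+1}$ is about to leave bin $j$. No cursor has been on bin $j$ since that time, so the gap found is the current one.

Each level of the induction at most triples the space and adds $O(\log n)$ bits, and there are $C$ levels. Finally, logarithmic space is contained in $\mathcal{NC}^2$ (Borodin, 1977). ■

## 7. CONCLUSION

For FF and BF started from the empty packing, no algorithm decides stability on batched or periodic inputs. This is so for one fixed capacity, and either when every batch packs perfectly or when no bin can hold more than ten items.

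The construction relies on the fixed order of the items within a batch, and the batches are long. We have not proved undecidability for batches of length one, which is the classical model of independent item sizes. That question remains open, as does the least number of items per bin for which undecidability holds.

## REFERENCES

ALBERS, S., AND MITZENMACHER, M. (2000), Average-case analyses of first fit and random fit bin packing, *Random Structures Algorithms* **16**, 240–259.

ANDERSON, R. J., MAYR, E. W., AND WARMUTH, M. K. (1989), Parallel approximation algorithms for bin packing, *Inform. and Comput.* **82**, 262–277.

BORODIN, A. (1977), On relating time and space to size and depth, *SIAM J. Comput.* **6**, 733–744.

COFFMAN, E. G., JR., JOHNSON, D. S., SHOR, P. W., AND WEBER, R. R. (1993), Markov chains, computer proofs, and average-case analysis of best fit bin packing, *in* "Proceedings, 25th ACM Symposium on Theory of Computing," pp. 412–421.

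COURCOUBETIS, C., AND WEBER, R. R. (1986), Necessary and sufficient conditions for stability of a bin-packing system, *J. Appl. Probab.* **23**, 989–999.

COVER, T. M. (1973), On determining the irrationality of the mean of a random variable, *Ann. Statist.* **1**, 862–871.

CSIRIK, J., JOHNSON, D. S., KENYON, C., ORLIN, J. B., SHOR, P. W., AND WEBER, R. R. (2006), On the sum-of-squares algorithm for bin packing, *J. ACM* **53**, 1–65.

GAMARNIK, D. (2002), On deciding stability of constrained homogeneous random walks and queueing systems, *Math. Oper. Res.* **27**, 272–293.

GAMARNIK, D., AND KATZ, D. (2009), On deciding stability of multiclass queueing networks under buffer priority scheduling policies, *Ann. Appl. Probab.* **19**, 2008–2037.

HOEFFDING, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

JOHNSON, D. S., DEMERS, A., ULLMAN, J. D., GAREY, M. R., AND GRAHAM, R. L. (1974), Worst-case performance bounds for simple one-dimensional packing algorithms, *SIAM J. Comput.* **3**, 299–325.

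KENYON, C., AND MITZENMACHER, M. (2002), Linear waste of best fit bin packing on skewed distributions, *Random Structures Algorithms* **20**, 441–464.

KENYON, C., RABANI, Y., AND SINCLAIR, A. (1998), Biased random walks, Lyapunov functions, and stochastic analysis of best fit bin packing, *J. Algorithms* **27**, 218–235.

MINSKY, M. L. (1967), "Computation: Finite and Infinite Machines," Prentice–Hall, Englewood Cliffs, NJ.
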